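# How Many Unlabeled Samples Does Test-Time Adaptation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time adaptation (TTA) can recover target labels from unlabeled data when the target splits into components whose source-oriented support exceeds their leakage. A recent PAC theorem establishes this, but leaves open *how the cost of adaptation depends on the number of components, the number of classes, the confidence level and the accuracy of the estimated partition*. We determine all four dependencies. First, we prove a stronger risk bound that holds for any partition error and allows identification by linear programming. For $V$ balanced components and $K$ classes, it lowers the sample size for exact identification from order $V^2\log K$ to order $V\log V$. Second, we prove matching minimax lower bounds whenever the support is not saturated. Finally, we locate the exact-identification threshold, including its constant:
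$$n^\star=(1+o(1))\,\frac{\lambda+1/2}{(\sqrt\kappa-\sqrt\rho)^2}\cdot\frac{\log (V/\delta)}{m_{\min}}.$$
Here $\kappa$ is the support, $\rho$ the leakage, $\lambda$ the anchor weight, $m_{\min}$ the smallest component mass and $\delta$ the failure probability. A polynomial-time voting rule attains this threshold. The original graph–anchor minimizer, in general, does not.

## 1 Introduction

A model adapted without labels must draw its corrections from the geometry of the target data and from its own confident predictions. Anonymous (2027) formalizes this through *recoverable semantic structure*. The target has $V$ components with total impurity $\alpha$, together with a background of mass $\zeta$. Support $\kappa$ exceeds leakage $\rho$ by a margin $\Delta$.

The main theorem of that paper, its Theorem 3.2, assumes that each component is estimated with error $\delta_C\le \Delta m_{\min}/[8(2V+\lambda+\kappa)]$. It shows that $n$ unlabeled samples give, with probability $1-\delta$, a risk exceeding that of the best reachable component labeling by at most
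$$\zeta+2\alpha+O\!\left(V\sqrt{\frac{\log(V/\delta)}{n}}+\frac{(1+\lambda)^2(V\log K+\log(1/\delta))}{\Delta^2 n}+V\delta_C\right).\tag{1}$$
If $\delta_C=0$, all component labels are identified once
$$n\gtrsim\frac{(1+\lambda)^2(V\log K+\log(1/\delta))}{\Delta^2m_{\min}}.\tag{2}$$
The accompanying lower bound is $\Omega(\Delta^{-2}m_{\min}^{-1})$. As its authors note, this does not settle the factors involving $V$, $K$, logarithms or component recovery.

We settle these factors. Our contributions are:

1. **Guarantee.** Theorem 3.2 below improves the residual and both sampling terms of (1), and removes the restriction on $\delta_C$. It replaces the factor $V\log K$ in (2) by at most $\log V+\log\min\{K,\lambda/\kappa\}$.
2. **Optimality.** Theorem 3.3 matches the resulting worst-case rates up to constants, with no logarithmic gap. It also shows that the partition accuracy needed for exact identification does not depend on $V$ once $m_{\min}$ is fixed.
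3. **Threshold.** Theorem 4.1 gives the sharp constant for exact identification and the exact minimax error exponent.

## 2 Related Work

**Theory of TTA.** The closest work is Anonymous (2027). We take from it the model, the identify-then-project learner, the level-set inequality (Lemma A.1) and the use of Hoeffding's representation for the empirical graph. Zhou et al. (2026) study recovery on nonstationary streams. Jhawar & Wang (2026) ask when unlabeled evidence determines the best adaptation procedure. Neither addresses the rates in (1)–(2).

**Clusters and graph labeling.** Rigollet (2007) obtains exponential rates in the number of *labeled* examples under a cluster assumption. Wei et al. (2021) and Cai et al. (2021) analyze label propagation under expansion. Our linear program is that of Kleinberg & Tardos (2002), which Anonymous (2027) shows to be integral when the empirical margin is positive. Lang et al. (2021) prove approximate recovery for this relaxation under independent perturbations of the costs. In our setting, one observation perturbs many edges at once, and the empirical margin may be negative.

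**Sharp recovery thresholds.** Exponents of the form $(\sqrt\kappa-\sqrt\rho)^2$, and union bounds weighted by the size of the error set, are familiar from block models (Abbe et al., 2016; Zhang & Zhou, 2016). Refining a pilot labeling by local tests also comes from that literature (Lei & Zhu, 2014; Gao et al., 2017). Here there is no likelihood, only inequalities on means. We therefore use balanced exponential tests for convex hypotheses, in the spirit of Goldenshluger et al. (2015). Our projection lower bound uses a paired-point construction of the kind familiar from proper agnostic learning with deterministic labels (Ben-David & Urner, 2014).

## 3 Minimax Learnability of Test-Time Adaptation

We state the model and then the matching bounds. Proofs are in Appendices A and B.

### 3.1 Problem Setup and Assumptions

**Source-free adaptation.** The target law $Q$ on $\mathcal X\times[K]$, with $K\ge2$, has marginal $\mu$ and risk $L(h)=Q(h(X)\ne Y)$. The source model supplies a symmetric affinity $W:\mathcal X^2\to[0,1]$ and disjoint anchor regions $A_1,\dots,A_K$, where it confidently predicts the respective classes. The adaptation protocol fixes a class $\mathcal H$ of reachable predictors.

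**Components.** The space is partitioned into a background $C_0$ of mass $\zeta$ and components $C_1,\dots,C_V$ of masses $m_u>0$. Let $c(u)$ be a most likely label on $C_u$, and put
$$\alpha=\sum_uQ(X\in C_u,Y\ne c(u)),\qquad m(S)=\sum_{u\in S}m_u,\qquad M(y)=m(\{u:y_u\ne c(u)\}).$$
A labeling $y\in[K]^V$ is *admissible* if some $h_y\in\mathcal H$ equals $y_u$ on every $C_u$. We fix one such $h_y$ for each admissible $y$, and assume that an admissible labeling exists. Define $L^\star=\min_yL(h_y)$ and $\beta=\min_yM(y)$, both over admissible $y$.

**Structural assumptions.** Let $w_{uv}=\int_{C_u}\int_{C_v}W\,d\mu\,d\mu$ and $a_u^j=\mu(C_u\cap A_j)$. For an anchor weight $\lambda>0$, define
$$\mathrm{Sup}(S)=\sum_{u\in S}\Big[\sum_{v\notin S,\ c(v)=c(u)}w_{uv}+\lambda a_u^{c(u)}\Big],\qquad \mathrm{Leak}_u=\sum_{v:\,c(v)\ne c(u)}w_{uv}+\lambda\max_{j\ne c(u)}a_u^j.$$

**Assumption 3.1 (Support over leakage).** For some $0\le\rho<\kappa$, we have $\mathrm{Sup}(S)\ge\kappa\, m(S)$ for all $S\subseteq[V]$ and $\mathrm{Leak}_u\le\rho\, m_u$ for all $u$. We write $\Delta=\kappa-\rho$.

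This is A3–A4 of Anonymous (2027), since support and mass both add over classes and over connected pieces of $S$. Taking $S=[V]$ shows that $\kappa\le\lambda$.

**Estimated components.** The learner receives disjoint estimated components $\widehat C_1,\dots,\widehat C_V$, indexed to match the true ones, and an independent sample $X_1,\dots,X_n\sim\mu$. We condition on $\widehat C$ and put
$$\eta_u=\mu(C_u\triangle\widehat C_u),\qquad \delta_C=\max_u\eta_u,\qquad \eta=\sum_u\eta_u\le V\delta_C.$$
*Protocol stability* means that every labeling admissible for $C$ is admissible for $\widehat C$.

**The learner.** Let $\widehat m_u$ and $\widehat a_u^j$ be the sample frequencies of $\widehat C_u$ and $\widehat C_u\cap A_j$. Let
$$\widehat w_{uv}=\frac1{n(n-1)}\sum_{i\ne i'}W(X_i,X_{i'})\mathbf 1\{X_i\in\widehat C_u,\ X_{i'}\in\widehat C_v\}.$$
The identification step minimizes
$$\widehat\Phi(\pi)=\frac12\sum_{u<v}\widehat w_{uv}\|\pi_u-\pi_v\|_1+\lambda\sum_{u,j}\widehat a_u^j(1-\pi_{uj})$$
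over probability vectors $\pi_u$, which is a linear program. It then sets $\widehat c_u\in\arg\max_j\pi_{uj}$. Restricting to one-hot vectors gives the original discrete learner, and our upper bound covers both versions.

The projection step chooses a labeling $\widehat y$, admissible for $\widehat C$, that minimizes $\sum_u\widehat m_u\mathbf 1\{y_u\ne\widehat c_u\}$. It outputs the corresponding $\widehat h\in\mathcal H$. Neither step uses $\kappa$ or $\rho$.

### 3.2 Theoretical Guarantees

Write $\ell=\log(1/\delta)$ and $B=1+\lambda$. Two information rates and an effective number of classes govern the problem:
$$I=\frac{\Delta^2}{B\kappa},\qquad J=\frac\Delta\lambda\log\frac\kappa\rho,\qquad K_*=\min\Big\{K,\frac\lambda\kappa\Big\}.$$
We set $J=\infty$ if $\rho=0$. Always $I\le\min\{1,J\}$. With $D=1+(I/J)\log K_*$ and $\gamma=nI/3456$, define
$$V_n=\sum_u\log\big(1+e^{D-\gamma m_u}\big)\le2VD,\qquad \Xi=\sum_u\Big(\frac{8B\eta_u}{\Delta}-m_u\Big)_+\le\frac{8B\eta}\Delta.$$
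A well-sampled component contributes exponentially little to $V_n$. A well-estimated component contributes nothing to $\Xi$.

**Theorem 3.2 (Finite-sample bound).** *Suppose Assumption 3.1 holds, $n\ge2$ and $\delta\le1/2$. Each of the following holds with probability at least $1-\delta$, with universal implied constants.*

*(a) $M(\widehat c)\le2\Xi+2(V_n+\ell)/\gamma$.*

*(b) Under protocol stability,*
$$L(\widehat h)\le L^\star+\zeta+\min\{2\alpha,\beta\}+O\!\left(\sqrt{\frac{\beta(V+\ell)}n}+\frac{V_n+\ell}{nI}+\eta+\Xi\right).$$

*(c) $\widehat c=c$, provided that $\delta_C\le\Delta m_{\min}/(8B)$ and*
$$n\gtrsim\frac1{m_{\min}}\left(\frac{\log(V/\delta)}I+\frac{\log K_*}J\right).$$

The hypothesis of (1) forces $\Xi=0$. Since $1/I\le B^2/\Delta^2$ and $D\le1+\log K$, the theorem implies (1) and (2). Unlike those bounds, it stays bounded as $K\to\infty$. When the correct labeling is admissible, $\beta=0$ and the sampling error decays as $1/n$ rather than $1/\sqrt n$.

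**Optimality.** For $\sigma\in(0,1/2]$, call $(\lambda,\kappa,\rho)$ *$\sigma$-regular* if
$$\kappa\le(1-\sigma)\lambda\qquad\text{and}\qquad\kappa+\rho\le\lambda+\tfrac12-\sigma.$$
Every triple with $\kappa\le\lambda/2$ is $\frac12$-regular. For $\lambda\le1/2$, the first condition implies the second. Some restriction is needed: at $\kappa=\lambda$, almost every point outside the background is a correct anchor, however small $\Delta$ is.

A *problem* consists of a source model, a target law, components, estimated components and a protocol satisfying Assumption 3.1 and protocol stability. Learners know $W$, the anchors, $\widehat C$, $\mathcal H$ and $(\lambda,\kappa,\rho)$, and may randomize. We use two minimax quantities.

- $\mathfrak R_n$ is the infimum of all $r$ for which some learner, with output in $\mathcal H$, guarantees $L(\widehat h)\le L^\star+\zeta+\min\{2\alpha,\beta\}+r$ with probability $1-\delta$. The guarantee must hold on every problem with at most $V$ components, $\beta\le\beta_0$ and $\eta\le\eta_0$.
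- $n^\star$ is the least sample size at which some learner identifies $c$ with probability $1-\delta$ on every problem with at most $V$ components, $\widehat C=C$ and $m_{\min}\ge t$.

**Theorem 3.3 (Minimax rates).** *Let $(\lambda,\kappa,\rho)$ be $\sigma$-regular, $V\ge3$, $n\ge2$ and $\delta\le1/16$. The following hold with implied constants depending only on $\sigma$.*

*(a) For $\beta_0,\eta_0\in[0,1]$,*
$$\mathfrak R_n\asymp\min\left\{1,\ \sqrt{\frac{\beta_0(V+\ell)}n}+\frac{V+\ell}{nI}+\frac{V\log K_*}{nJ}+\frac{B\eta_0}\Delta\right\}.$$

*(b) For $t\le\sigma/(4V)$,*
$$n^\star\asymp\frac1t\left(\frac{\log(V/\delta)}I+\frac{\log K_*}J\right).$$

*(c) For $t\le\sigma/8$, no sample size permits exact identification with probability above $1/2$ on all problems with $m_{\min}=t$ and $\delta_C\le3\Delta t/B$.*

*(d) Given budgets $\zeta,\alpha\ge0$ and $\beta>0$ with $\zeta+2\beta<1$, every learner has $L(\widehat h)\ge L^\star+\zeta+\min\{2\alpha,\beta\}$ with probability at least $1/2$ on some problem within these budgets.*

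Thus the residual in Theorem 3.2(b) is exact, and the partition tolerance in Theorem 3.2(c) is optimal within a factor of 24.

## 4 Where Is the Threshold for Exact Identification?

Theorem 3.3 determines $n^\star$ up to a constant. We now identify that constant. Put
$$H=(\sqrt\kappa-\sqrt\rho)^2,\qquad I_*=\frac H{\lambda+1/2}.$$

**Theorem 4.1 (Sharp threshold and error exponent).** *Fix $0\le\rho<\kappa<\lambda$ with $\kappa+\rho<\lambda+1/2$, and fix $\delta_0<1$.*

*(a) As $V\to\infty$, uniformly over $K\ge2$, $t\le1/V$ and $\delta\le\delta_0$,*
$$n^\star=(1+o(1))\frac{\log(V/\delta)}{t\,I_*}.$$

*(b) As $t\to0$ and $nt\to\infty$, the minimax value of $\mathbb E M(\widehat c)$ over problems with $\widehat C=C$ and $m_{\min}\ge t$ is $\exp(-(1+o(1))\,nt\,I_*)$, uniformly in $K$.*

**Balanced voting.** A point votes for a class through its anchor and its affinity to that class. For a class of mass $p$, one vote weighs at most $\lambda+p$. A large class can therefore obtain its support from a few heavy votes, which a sample may miss. However, two competing classes have total mass at most one. Rescaling their votes and adding an offset lets us pay only for the average range, $\lambda+1/2$.

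Fix $0<\varepsilon<\min\{\Delta/2,1/4\}$. Set $\kappa'=\kappa-\varepsilon$, $\rho'=\rho+\varepsilon$, $\vartheta=\sqrt{\rho'/\kappa'}$, and
$$G(x,y)=1-\frac{(1-\vartheta)\kappa'}x+\frac{(\vartheta^{-1}-1)\rho'}y,$$
which is positive for $x,y\ge\lambda$. Split the sample into two parts of size $n_1=\lceil\varepsilon n\rceil$ and a remainder.

1. *Pilot.* Compute labels $\widetilde c$ from the first part, using the linear program.
2. *Votes.* Give each point $R_i$ of the second part the pilot label of its component, leaving background points unlabeled. Set
$$\phi_j(x)=\frac1{n_1}\sum_iW(x,R_i)\mathbf 1\{R_i\text{ has pilot label }j\}+\lambda\mathbf 1\{x\in A_j\}.$$
3. *Balancing.* Let $j_0$ be the most frequent pilot label in the second part, and let $p$ be the maximum of its frequency and $1/2$. Put $b_+=\lambda+p$ and $b_-=\lambda+1-p$. Define $\tau$ by $\vartheta^{2\tau}=G(b_-,b_+)/G(b_+,b_-)$. Set $\psi_{j_0}=\phi_{j_0}/b_++\tau$, and $\psi_j=\phi_j/b_-$ for $j\ne j_0$.
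4. *Decision.* Give $C_u$ the label $j$ that maximizes the sum of $\psi_j(X_i)$ over the remaining sample points in $C_u$.

This polynomial-time rule attains both upper bounds of Theorem 4.1 as $\varepsilon\to0$ slowly. The unrefined learner can fail above the threshold.

**Proposition 4.2 (The graph–anchor minimizer is suboptimal).** *Fix $0<\rho<\kappa<\lambda$ and $\varepsilon\in(0,1)$, and let $n=\lfloor(1-\varepsilon)BV\log V/\kappa\rfloor$. There are problems with $\widehat C=C$ and $m_{\min}\ge1/V$ on which, with probability tending to one as $V\to\infty$, every discrete or relaxed minimizer of $\widehat\Phi$ mislabels a component.*

For small $\rho$ and $\varepsilon$, this sample size exceeds the threshold by a factor approaching $(1+\lambda)/(1/2+\lambda)$. The factor is about $1.9$ at $\lambda=0.05$, the value used in the audits of Anonymous (2027). Appendix C proves both results.

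## 5 Conclusion

We determined the minimax cost of component-level adaptation in the number of components, the number of classes, the confidence level, the margin and the partition error. We also found the sharp identification threshold.

The lower bounds concern regular parameters and worst-case source models. They treat the estimated partition as given, so they do not measure the cost of finding it. The sharp constant assumes an exact partition and known $\kappa$ and $\rho$. Identification takes polynomial time, while the cost of projection depends on the protocol.

## A Proofs for the Finite-Sample Bound

### A.1 Preliminaries and proof structure

Section A.2 reduces identification to a function of subsets of components. Section A.3 controls this function on all subsets at once, and Section A.4 handles projection. We use three facts.

**(F1) U-statistics.** Let $g:\mathcal X^2\to[0,B]$, $U=\frac1{n(n-1)}\sum_{i\ne i'}g(X_i,X_{i'})$ and $n'=\lfloor n/2\rfloor$. For $|r|\le1$,
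$$\log\mathbb Ee^{rn'U/B}\le(r+r^2)\,n'\,\mathbb EU/B.$$
Indeed, $U$ is an average over permutations of means of $n'$ independent terms (Hoeffding, 1963). Apply Jensen's inequality and the bound $e^{rx}\le1+(r+r^2)x$ for $x\in[0,1]$.

**(F2) Negative association.** Nonnegative nondecreasing functions $f_i$ of disjoint sets of coordinates of a multinomial vector satisfy $\mathbb E\prod_if_i\le\prod_i\mathbb Ef_i$ (Joag-Dev & Proschan, 1983).

**(F3) Grouping.** Let $a>0$. Finitely many nonnegative numbers with sum at most $T$ can be split into at most $1+2T/a$ groups, each a singleton or of sum at most $a$. To see this, start from singletons and repeatedly merge two groups that each have sum at most $a/2$.

### A.2 Reduction to level sets

Define $\widehat{\mathrm{Sup}}$ and $\widehat{\mathrm{Leak}}$ using $\widehat w$, $\widehat a$ and the true labels $c$. Let $F(S)=\widehat{\mathrm{Sup}}(S)-\sum_{u\in S}\widehat{\mathrm{Leak}}_u$. The following argument is from the proof of Theorem E.1 of Anonymous (2027).

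**Lemma A.1 (Level sets).** *If $F(S)\ge\frac\Delta4(m(S)-x)$ for every $S$, then $M(\widehat c)\le2x$.*

*Proof.* Let $\pi$ be the minimizer, let $\pi^\star$ encode $c$, and put $q_u=1-\pi_{u,c(u)}$. If $c(u)=c(v)$, then $\frac12\|\pi_u-\pi_v\|_1\ge|q_u-q_v|$. Otherwise, $\frac12\|\pi_u-\pi_v\|_1\ge1-q_u-q_v$. The anchor cost at $u$ exceeds that of $\pi^\star$ by at least $\lambda q_u(\widehat a_u^{c(u)}-\max_{j\ne c(u)}\widehat a_u^j)$. With $S_r=\{u:q_u>r\}$, these inequalities give
$$0\ge\widehat\Phi(\pi)-\widehat\Phi(\pi^\star)\ge\int_0^1F(S_r)\,dr\ge\frac\Delta4\Big(\sum_um_uq_u-x\Big).$$
Every mislabeled component has $q_u\ge1/2$. ∎

### A.3 Finite-sample identification

We first bound the strongest wrong anchor. Put $\bar a_u=\max_{j\ne c(u)}a_u^j$ and $T_u=\max_{j\ne c(u)}\#\{i:X_i\in C_u\cap A_j\}$.

**Lemma A.2 (Wrong anchors).** *For $0<r_0\le\lambda\Delta/(96B\kappa)$,*
$$\log\mathbb Ee^{r_0T_u}\le r_0n\Big(\bar a_u+\frac{\Delta m_u}{32\lambda}\Big)+D.$$

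*Proof.* We may assume $\bar a_u>0$. Let $x=\lambda\bar a_u/m_u\le\rho$. By (F3), the wrong labels form $N$ groups, each with anchor mass at most $\bar a_u$ in $C_u$, where
$$N\le\min\{K,\ 1+2\lambda/x\}\le3K_*\kappa/x.$$
Set $r=\log(1+\Delta/(32x))$. Since $\log(1+yz)\ge y\log(1+z)$ for $y\in[0,1]$ and $z\ge0$,
$$r\ge\frac1{32}\log\frac\kappa\rho,\qquad r\ge\frac\Delta{96\kappa}\log\Big(1+\frac{3\kappa}x\Big)\ge r_0.$$
The variable $T_u$ is at most the largest of the $N$ binomial group counts. Hence $\mathbb Ee^{rT_u}\le N\exp(n\bar a_u(e^r-1))\le N\exp(n\bar a_ure^r)$. By Jensen's inequality,
$$\frac{\log\mathbb Ee^{r_0T_u}}{r_0}\le\frac{\log\mathbb Ee^{rT_u}}r\le n\bar a_u+\frac{n\Delta m_u}{32\lambda}+\frac{32\log K_*}{\log(\kappa/\rho)}+\frac{96\kappa}\Delta.$$
After multiplication by $r_0$, the last two terms sum to at most $D$. ∎

**Lemma A.3 (One subset).** *Suppose $\Xi<1$. Let $\nu=\Delta/(96\kappa)$ and $\theta=\nu n'/(3B)$. For every $S$,*
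$$\log\mathbb Ee^{-\theta F(S)}\le-\theta\Delta\Big(\frac{m(S)}2-\frac\Xi4\Big)+D|S|.$$

*Proof.* Put $\eta_u^-=\mu(C_u\setminus\widehat C_u)$ and $\eta_u^+=\mu(\widehat C_u\setminus C_u)$, and define
$$\xi^\pm=B\sum_{u\in S}\eta_u^\pm+m(S)\sum_v\eta_v^\pm,\qquad \chi=\sum_{u\in S}\ \sum_{v:\,c(v)\ne c(u)}w_{uv}.$$

*Support.* The statistic $U_1=\widehat{\mathrm{Sup}}(S)$ has the form in (F1). Compare its kernel with the one built from the true partition. Pairs whose first point is lost from a component in $S$ cost at most $B\sum_{u\in S}\eta_u^-$. The remaining pairs whose second point is lost from its component cost at most $m(S)\sum_v\eta_v^-$. Thus $\mathbb EU_1\ge\kappa m(S)-\xi^-$.

*Leakage.* We have $\sum_{u\in S}\widehat{\mathrm{Leak}}_u\le U_2+\frac\lambda n\sum_{u\in S}T_u$, where
$$U_2=\sum_{u\in S}\Big[\sum_{v:\,c(v)\ne c(u)}\widehat w_{uv}+\frac\lambda n\#\{i:X_i\in\widehat C_u\setminus C_u\}\Big].$$
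This statistic also has the form in (F1). The same comparison gives $\mathbb EU_2\le\chi+\xi^+$.

*Combination.* Apply Hölder's inequality with exponents $(3,3,3)$. Use (F1) with $r=-\nu$ for $U_1$ and $r=\nu$ for $U_2$. For the $T_u$, use (F2) and then Lemma A.2 with $r_0=3\theta\lambda/n$. This gives
$$\log\mathbb Ee^{-\theta F(S)}\le\theta\Big[-(1-\nu)\mathbb EU_1+(1+\nu)\mathbb EU_2+\lambda\sum_{u\in S}\bar a_u+\frac{\Delta m(S)}{32}\Big]+D|S|.$$
We have $\chi+\lambda\sum_{u\in S}\bar a_u\le\rho m(S)$ and $2\nu\kappa=\Delta/48$. The bracket is therefore at most
$$-\tfrac{91}{96}\Delta m(S)+\tfrac{97}{96}(\xi^-+\xi^+).$$
The definition of $\Xi$ gives $B\sum_{u\in S}\eta_u\le\frac\Delta8(m(S)+\Xi)$. Applied to the full index set, it also gives $\eta\le\Delta/4$. Hence $\xi^-+\xi^+\le\frac38\Delta m(S)+\frac18\Delta\Xi$, and the claim follows. ∎

*Proof of Theorem 3.2(a) and (c).* Part (a) is trivial if $\Xi\ge1$. Otherwise, set
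$$Z=\max_S\big[m(S)-\Xi-4F(S)/\Delta\big],\qquad \gamma'=\theta\Delta/4=n'I/1152\ge\gamma.$$
Lemma A.1 gives $M(\widehat c)\le2(\Xi+Z)$. By Lemma A.3,
$$\mathbb Ee^{\gamma'Z}\le\sum_Se^{D|S|-\gamma'm(S)}=\prod_u\big(1+e^{D-\gamma'm_u}\big)\le e^{V_n}.\tag{3}$$
Markov's inequality proves (a).

Under the hypotheses of (c), $\Xi=0$ and $\gamma m_{\min}\ge D+\log V+2\ell+2$. Then $V_n\le1$, and (a) gives $M(\widehat c)<m_{\min}$. This forces $\widehat c=c$. ∎

### A.4 Projection and target risk

*Proof of Theorem 3.2(b).* Let $\widehat m(S)=\sum_{u\in S}\widehat m_u$. Its mean is within $\eta$ of $m(S)$. For $\epsilon\in(0,1/2]$, the binomial moment generating function gives
$$\mathbb E\exp\Big(\frac{n\epsilon}2\big[\pm(\widehat m(S)-m(S))-\epsilon m(S)-2\eta\big]\Big)\le e^{-n\epsilon^2m(S)/4}.$$
Sum over subsets and signs as in (3). With probability at least $1-\delta/2$, every $S$ satisfies $|\widehat m(S)-m(S)|\le\epsilon m(S)+r$, where
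$$r=2\eta+\frac2{n\epsilon}\Big[\sum_u\log\big(1+e^{-n\epsilon^2m_u/4}\big)+\log\frac4\delta\Big].$$

Let $y^\circ$ be admissible with $M(y^\circ)=\beta$, and let $\widehat M$ be $M$ with empirical masses. Protocol stability makes $y^\circ$ a candidate in the projection. The triangle inequality then gives $\widehat M(\widehat y)\le\widehat M(y^\circ)+2\widehat M(\widehat c)$. Consequently,
$$M(\widehat y)\le\beta+4\epsilon\beta+6M(\widehat c)+8r.$$
If $n\beta>4(V+\ell)$, take $\epsilon=\sqrt{(V+\ell)/(n\beta)}$ and bound the sum in $r$ by $V$. Otherwise, take $\epsilon=1/2$. In that case $\beta\le2\sqrt{\beta(V+\ell)/n}$, and the sum is at most $V_n$. In both cases, part (a) at level $\delta/2$ bounds $M(\widehat y)-\beta$ by the $O(\cdot)$ term of the theorem.

Since $\widehat h=\widehat y_u$ on $C_u\cap\widehat C_u$, we have $L(\widehat h)\le\zeta+\alpha+\eta+M(\widehat y)$. Every admissible $y$ satisfies $L(h_y)\ge M(y)-\alpha$. It also satisfies $L(h_y)\ge\alpha$, because $c(u)$ is a most likely label. Hence $\alpha+\beta\le L^\star+\min\{2\alpha,\beta\}$, which completes the proof. ∎

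## B Proofs for the Minimax Rates

### B.1 Preliminaries and proof structure

The upper bounds in Theorem 3.3 follow from Theorem 3.2. For the lower bounds, it suffices to treat each term separately. All constructions use finite spaces. Unless stated otherwise, components are pure, $\zeta=0$, $\widehat C=C$, unspecified affinities vanish, and $\mathcal H$ consists of all component-constant classifiers.

Several constructions have $d$ *cells*, each of mass $t$. Cell $u$ carries a copy of a conditional law $P_{z_u}$, where $z$ is uniform on $[k]^d$. Nothing else visible to the learner depends on $z$. Let $\bar e$ be the Bayes error for estimating one coordinate of $z$.

**Lemma B.1 (Independent cells).** *Every estimator satisfies $\Pr(\widehat z=z)\le(1-\bar e)^d$. If $\bar e\ge1/8$, it makes at least $d/16$ errors with probability at least $1/15$.*

*Proof.* The posterior is a product, so the coordinatewise Bayes rule maximizes the probability of exact recovery. Given the cell counts $N_u$, its coordinates succeed independently, with probabilities nondecreasing in $N_u$. The first claim follows from (F2). For the second, the error fraction $f\in[0,1]$ satisfies $\frac18\le\mathbb Ef\le\frac1{16}+\frac{15}{16}\Pr(f\ge\frac1{16})$. ∎

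We use two standard testing bounds (Tsybakov, 2009, Chapter 2), applied after revealing all other coordinates. If $k=2$ and the two one-draw laws have Hellinger affinity at least $1-x$, with $x\le1/2$, then
$$\bar e\ge\tfrac14(1-x)^{2n}\ge\tfrac14e^{-4nx}.\tag{4}$$
If all pairwise one-draw Kullback–Leibler divergences are at most $x$, Fano's inequality gives
$$\bar e\ge1-\frac{nx+\log2}{\log k}.\tag{5}$$

### B.2 Components and confidence

**The two-hub family.** Suppose $dt\le\sigma/4$. Put $p=(1-dt)/2$ and $b=\lambda+p$, so that $b\ge\max\{\kappa+\rho,B/3\}$. For $j=1,2$, a hub $o_j$ is a one-point component of mass $p$ and label $j$, and is a class-$j$ anchor.

Cell $u$ is a component $\{x_u^0,x_u^1,x_u^2\}$ with label $z_u\in\{1,2\}$. For $j=1,2$, the point $x_u^j$ is a class-$j$ anchor with $W(x_u^j,o_j)=1$. Its mass is $t\kappa/b$ if $j=z_u$, and $t\rho/b$ otherwise. The non-anchor $x_u^0$ carries the remaining mass of the cell.

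We check Assumption 3.1. A cell leaks exactly $\rho t$, and a hub leaks at most $p\,dt\,\rho/b\le\rho p$. Within one class, a set omitting the hub has support exactly $\kappa$ times its mass. A set containing the hub has support at least $\lambda p\ge\kappa(p+dt)$, because $\kappa dt\le\lambda\sigma/4\le(\lambda-\kappa)p$.

Changing one $z_u$ gives Hellinger affinity $1-tH/b$, and $H/b\le\min\{1,3I\}$. By (4), $\bar e\ge\frac14e^{-12ntI}$. This has three consequences.

- Take $d=V-2$ and $t=\min\{\sigma/(4d),1/(24nI)\}$. Then $\bar e\ge1/8$, so Lemma B.1 gives $\mathfrak R_n\ge dt/16\gtrsim\min\{\sigma,V/(nI)\}$.
- Take $d=1$ and $t=\min\{\sigma/4,\ell/(48nI)\}$. Then $\bar e\ge\delta^{1/4}/4>\delta$, so $\mathfrak R_n\ge t$.
- Take $d=V-2$ and $t$ as in part (b). Exact identification requires $1-\delta\le e^{-d\bar e}$, and hence $d\bar e\le2\delta$. Therefore $12ntI\ge\log(d/(8\delta))\ge\frac16\log(V/\delta)$.

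### B.3 Number of classes

If $\rho=0$ or $K_*<16$, then $\log K_*/J\le3/I$, and Section B.2 suffices. Otherwise, let $k=\lfloor K_*\rfloor$ and $W=0$. Each cell is a component with label $z_u\in[k]$. It has one anchor point for each of the $k$ labels, of mass $t\kappa/\lambda$ for label $z_u$ and $t\rho/\lambda$ for the others. A non-anchor carries its remaining mass, which is nonnegative because $k\kappa\le\lambda$. One further, correctly anchored component carries all mass outside the cells. Assumption 3.1 holds.

The pairwise divergence is $tJ$. By (5), $\bar e\ge1/2$ whenever $ntJ\le\frac14\log k$. Taking $d=1$ completes the lower bound in part (b). Taking $d=V-2$ and $t=\min\{\sigma/(4d),\log k/(4nJ)\}$ gives $\mathfrak R_n\gtrsim\min\{\sigma,V\log K_*/(nJ)\}$.

### B.4 Projection

Suppose $\beta_0>0$, and let $W=0$ and $dt=\beta_0/2$. Every point is its own component, has label 1, and is a class-1 anchor. A cell is a pair of points with masses $t(1\pm\epsilon)/2$, and $z_u$ indicates the lighter one. One further point carries the remaining mass.

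The class $\mathcal H$ consists of the classifiers assigning label 2 to exactly one point of each pair and label 1 elsewhere. Then $\beta\le\beta_0$, and each wrong choice adds $t\epsilon$ to the risk. By (4), $\bar e\ge\frac14e^{-4nt\epsilon^2}$.

With $d=\lfloor(V-1)/2\rfloor$ and $\epsilon^2=\min\{1/4,1/(8nt)\}$, Lemma B.1 gives $\mathfrak R_n\ge dt\epsilon/16$. With $d=1$ and $\epsilon^2=\min\{1/4,\ell/(16nt)\}$, we have $\bar e>\delta$ and so $\mathfrak R_n\ge t\epsilon$. Together,
$$\mathfrak R_n\gtrsim\min\big\{\beta_0,\sqrt{\beta_0(V+\ell)/n}\big\}.$$
If the minimum is $\beta_0$, the square root is at most $(V+\ell)/n$. That case is covered by Section B.2, since $I\le1$.

### B.5 Partition error

Use two hubs of mass $p=(1-T)/2$, where $T\le\sigma/4$. Set $b=\lambda+p$ and $t=T/(1+\Delta/b)\in[T/2,T]$. By continuity, every $t\in(0,\sigma/8]$ arises in this way.

A third estimated component, of mass $T$, has five points. For $j=1,2$, it contains class-$j$ anchors $x^j$ and $\bar x^j$, of masses $t\rho/b$ and $t\Delta/b$, each with affinity 1 to $o_j$. It also contains a non-anchor $x^0$ of mass $t(1-(\kappa+\rho)/b)$.

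In world $z\in\{1,2\}$, the point $\bar x^{3-z}$ truly belongs to the component of $o_{3-z}$. The other four points form a component of mass $t$ and label $z$. The moved point is a correct anchor with affinity only to its own hub, so the verification in Section B.2 applies. Let $\mathcal H$ contain all classifiers.

The two worlds have identical observables, $m_{\min}=t$, and $\eta=2\delta_C=2t\Delta/b\le6t\Delta/B$. Their component labels differ, which proves part (c).

Their pointwise labels differ on mass $t(1-\Delta/b)\ge\sigma t$. In one world, therefore, the risk is at least $\sigma t/2$ with probability at least $1/2$, while $L^\star=0$. Choosing $t=\min\{\sigma/8,B\eta_0/(6\Delta)\}$ completes part (a).

### B.6 The residual

Take $W=0$ and three one-point components, all class-1 anchors with $c(u)=1$. The first two have mass $\beta$. A background point has mass $\zeta$, and the third component carries the rest.

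In world $z\in\{1,2\}$, the background has label $z$, and component $z$ has label 2 on joint mass $a=\min\{\alpha,\beta/2\}$. All other labels are 1. Let $\mathcal H=\{h_1,h_2\}$, where $h_z$ predicts 2 on component $z$, predicts 1 on the other components, and predicts $z$ on the background.

In world $z$, $L(h_z)=\beta-a$ and $L(h_{3-z})=\beta+a+\zeta$. The observables coincide, so in one world the learner chooses wrongly with probability at least $1/2$. This proves part (d) and completes Theorem 3.3. ∎

## C Proofs for the Sharp Threshold

### C.1 Achievability

Let $H'=(\sqrt{\kappa'}-\sqrt{\rho'})^2$ and $I_\varepsilon=(1-3\varepsilon)H'/(\lambda+1/2)$. Then $I_\varepsilon\to I_*$ as $\varepsilon\to0$.

**Lemma C.1 (Componentwise error).** *Let $\widehat C=C$ and $n\ge2/\varepsilon$. There are a constant $\Lambda$, depending only on $(\lambda,\kappa,\rho,\varepsilon)$, and an event $\mathcal E$ such that balanced voting satisfies*
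$$\Pr(\mathcal E^c)\le\Lambda e^{\Lambda V-n/\Lambda},\qquad \Pr(\widehat c_u\ne c(u),\ \mathcal E)\le\Lambda e^{-nm_uI_\varepsilon}\quad\text{for all }u.$$

*Proof.* **Mean votes.** By (3), $M(\widetilde c)\le\varepsilon/4$ except with probability $\exp(2VD-\varepsilon n_1I/27648)$. Here $D\le1+\log(\lambda/\kappa)$, regardless of $K$. Condition on such a pilot.

Fix $u$, let $k=c(u)$, and let $\mathbb E_u$ integrate over $\mu(\cdot\mid C_u)$. Write $g_j=\phi_j-\lambda\mathbf 1_{A_j}$. Both $\mathbb E_ug_k$ and $\mathbb E_u\sum_{j\ne k}g_j$ are averages of $n_1$ independent $[0,1]$ variables. Since $w_{uv}\le m_um_v$, their means are respectively
$$\text{at least }\ \frac1{m_u}\sum_{v\ne u,\ c(v)=k}w_{uv}-\frac\varepsilon4\qquad\text{and at most }\ \frac1{m_u}\sum_{v:\,c(v)\ne k}w_{uv}+\frac\varepsilon4.$$
Let $\mathcal E$ be the event that the pilot bound holds and, for every $u$, neither average deviates unfavorably by more than $\varepsilon/4$. Hoeffding's inequality bounds the additional failure probability by $2Ve^{-n_1\varepsilon^2/8}$. This proves the first claim.

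Now condition on the first two sample parts, within $\mathcal E$. By (F3), the labels other than $k$ form at most $2+4\lambda/\varepsilon$ groups $\mathcal G$, each a singleton or satisfying $\lambda\sum_{j\in\mathcal G}a_u^j\le\varepsilon m_u/2$. If $j_0\ne k$, we keep it as a singleton. Assumption 3.1 with $S=\{u\}$ gives
$$\mathbb E_u\phi_k\ge\kappa',\qquad\mathbb E_u\max_{j\in\mathcal G}\phi_j\le\rho'.\tag{6}$$
Moreover, $0\le\phi_{j_0}\le b_+$, and $0\le\phi_j\le b_-$ for $j\ne j_0$.

**One comparison.** For $x,y\in[0,1]$, convexity gives
$$\vartheta^{x-y}\le\big(1-(1-\vartheta)x\big)\big(1+(\vartheta^{-1}-1)y\big)\le1-(1-\vartheta)x+(\vartheta^{-1}-1)y.$$
Put $\psi_{\mathcal G}=\max_{j\in\mathcal G}\psi_j$. By (6),
$$\mathbb E_u\vartheta^{\psi_k-\psi_{\mathcal G}}\le\begin{cases}\vartheta^\tau G(b_+,b_-),&k=j_0,\\ \vartheta^{-\tau}G(b_-,b_+),&\mathcal G=\{j_0\},\\ G(b_-,b_-),&\text{otherwise.}\end{cases}$$
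Note that $(1-\vartheta)\kappa'-(\vartheta^{-1}-1)\rho'=H'$ and $b_++b_-=2\lambda+1$. By the choice of $\tau$, the first two bounds both equal
$$\sqrt{G(b_+,b_-)\,G(b_-,b_+)}\le1-\frac{H'}2\Big(\frac1{b_+}+\frac1{b_-}\Big)\le1-\frac{H'}{\lambda+1/2}.$$
The third equals $1-H'/b_-$. It obeys the same final bound, because $b_-\le\lambda+1/2$.

**The decision.** An error at $u$ implies that, for some $\mathcal G$, the product of $\vartheta^{\psi_k(X_i)-\psi_{\mathcal G}(X_i)}$ over the remaining points in $C_u$ is at least 1. At least $(1-3\varepsilon)n$ draws remain. The expectation of this product is therefore at most
$$\Big(1-\frac{m_uH'}{\lambda+1/2}\Big)^{(1-3\varepsilon)n}\le e^{-nm_uI_\varepsilon}.$$
Markov's inequality and a union bound over the groups finish the proof. ∎

*Upper bounds in Theorem 4.1.* For (a), take $n=\lceil(1+\varepsilon)\log(V/\delta)/(tI_\varepsilon)\rceil$, which is at least $V\log(V/\delta)$. The failure probability is at most
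$$\Lambda e^{\Lambda V-V\log(V/\delta)/\Lambda}+\Lambda V(\delta/V)^{1+\varepsilon}.$$
This is at most $\delta$ for large $V$, uniformly in $K$, $t$ and $\delta$.

For (b), there are at most $1/t$ components, so $\mathbb EM(\widehat c)\le\Lambda e^{\Lambda/t-n/\Lambda}+\Lambda e^{-ntI_\varepsilon}$. The first term is negligible relative to the second as $t\to0$ and $nt\to\infty$. In both parts, let $\varepsilon\to0$. ∎

### C.2 Converse

The parameters are $\sigma$-regular for some $\sigma>0$. Use the two-hub family with $dt\le\varepsilon\le\sigma/4$. Let $N_1$ and $N_2$ count the draws of $x_u^1$ and $x_u^2$. When $N_1=N_2$, both values of $z_u$ have the same likelihood. Hence $\bar e\ge\frac12\Pr(N_1=N_2)$.

Replacing the two point probabilities by their geometric mean leaves the probability of each tied sequence unchanged. After normalization,
$$\Pr(N_1=N_2)=(1-tH/b)^n\Pr(\Sigma_n=0).$$
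Here $\Sigma_n$ is a random walk whose steps are $\pm1$ with probability $r=t\sqrt{\kappa\rho}/(b-tH)\le t$ each, and zero otherwise.

The characteristic function of a step is $1-2r+2r\cos x\ge0$. By Fourier inversion, zero is a mode of $\Sigma_n$. Chebyshev's inequality gives $\Pr(|\Sigma_n|\le2\sqrt{nt})\ge1/2$. Using also $H/b\le I_*/(1-\varepsilon)$ and $tH/b\le\varepsilon$, we obtain
$$\bar e\ge\frac{(1-tH/b)^n}{4+16\sqrt{nt}}\ge a_\varepsilon\exp\Big(-\frac{ntI_*}{(1-\varepsilon)^3}\Big),\tag{7}$$
where $a_\varepsilon>0$ depends only on $\varepsilon$ and $I_*$.

For (a), take $d=\lfloor\varepsilon V\rfloor$. For large $V$, the family has at most $V$ components, all of mass at least $t$. By Lemma B.1, success with probability $1-\delta$ requires
$$d\bar e\le-\log(1-\delta)\le\frac{\delta}{1-\delta_0}.$$
By (7), $ntI_*\ge(1-\varepsilon)^3\log(V/\delta)-O(1)$, with a constant independent of $V$, $K$, $t$ and $\delta$.

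For (b), take $d=\lfloor\varepsilon/t\rfloor$. Every estimator has average mismatch at least $dt\,\bar e\ge\varepsilon\bar e/2$. Applying (7) and letting $\varepsilon\to0$ in both parts proves Theorem 4.1. ∎

### C.3 Failure of the graph–anchor minimizer

*Proof of Proposition 4.2.* Let $t=1/V$, $d=\lfloor V/\log V\rfloor$ and $p=1-dt\to1$. All labels are 1. There is one hub of mass $p$, which is a class-1 anchor. Each of $d$ further components has mass $t$ and three points:

- a class-1 anchor $x_u^1$ of mass $t\kappa/(\lambda+p)$, with affinity 1 to the hub;
- an isolated class-2 anchor $x_u^2$ of mass $t\min\{\rho,\lambda-\kappa\}/\lambda$;
- an isolated non-anchor carrying the rest.

Assumption 3.1 holds once $\lambda p\ge\kappa$.

A given $x_u^1$ is unsampled with probability $V^{-1+\varepsilon+o(1)}$. By (F2), the probability that all these points are sampled is at most $\exp(-dV^{-1+\varepsilon+o(1)})\to0$.

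Condition on which draws hit which points $x_v^1$, and choose the first $u$ for which $x_u^1$ is unsampled. Since $dt\to0$, at least $n/2$ other draws remain with probability tending to one. They independently hit $x_u^2$ with probability at least $\mu(x_u^2)$, and $n\mu(x_u^2)\to\infty$.

With probability tending to one, component $u$ is therefore isolated in the empirical graph and has observed anchors for class 2 only. Every minimizer assigns it label 2. ∎
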